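# A Short Proof of Posterior Contraction Under Threshold Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

Kubota and Sugasawa (2025) estimate the causal effect of a spending threshold by fitting a Bayesian mixture model in two steps. Their main theorem states that the posterior of the effect contracts at the rate $n^{-1/2}$. We give a short proof that uses no general contraction theorem, tests, entropy bounds or likelihood expansions. One lemma, obtained from Jensen's inequality and Hoeffding's inequality for coin tosses, handles both steps. For the procedure used in practice, it also gives a posterior mean squared error of order $1/n$ at every sample size. The printed theorem is false if read literally. We state the corrections explicitly, give a counterexample for each, and verify the corrected conditions for the distributions of the original study.

## 1 Introduction

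Customers who know that a reward begins at a spending threshold may adjust their spending to reach it. Kubota and Sugasawa (2025), henceforth KS, describe such data by a mixture of bunching and non-bunching customers. They learn the non-bunching distribution away from the threshold and then fit the mixture near it. Their Theorem 1 justifies this procedure by asserting root-$n$ contraction of the posterior of the causal effect.

However, the second step uses an estimated component, so it is not an ordinary correctly specified Bayesian analysis. KS invoke general contraction theory once for each step and then compare the second-step posteriors at the estimated and true components. This comparison is delicate, because an error of order $n^{-1/2}$ in the first step can move the second posterior by as much as its own width.

We instead bound the second posterior directly, for every value of the first-step parameter. The idea is to measure the distance between the empirical distribution function and the distribution function of a posterior draw. If the data came from the prior predictive distribution, Hoeffding's inequality would control this distance. One application of Jensen's inequality transfers the control to the actual data.

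Our statement differs from the printed one in two respects. First, "a large constant $M$" must be given its usual meaning, in which $M\to\infty$ arbitrarily slowly. Second, some of the regularity conditions must be made precise or repaired. Appendix B shows that the theorem fails if any one of these changes is omitted.

## 2 Related Work

The standard proofs of root-$n$ contraction construct exponentially powerful tests, from either entropy bounds (Ghosal, Ghosh, and van der Vaart 2000) or truncated scores (van der Vaart 1998, Chapter 10). Two-step posteriors are also known as cut posteriors. Pompe, Kasprzak, and Jacob (2021) and Frazier and Nott (2022) obtain normal limits for them from local expansions. Moss and Rousseau (2022) extend the testing approach to them, and Tan, Nott, and Frazier (2025) give PAC-Bayes bounds under exponential moment conditions on the losses. The root-$n$ rate itself is therefore not new for regular two-step models.

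Our argument is closest to the information-theoretic analysis of posteriors (Zhang 2006; Kruijer and van der Vaart 2013). The bound on the marginal likelihood that we use goes back to Barron (1987). Removing a logarithmic factor by localizing the prior is due to Catoni (2007), and Khribch and Alquier (2024) use this device to obtain $1/n$ risk bounds for fractional posteriors. Comparing distribution functions is familiar in mixture estimation, where our Lemma 1 is a standard compactness argument (e.g. Chen 1995). Scricciolo (2019) uses the empirical distribution function to prove posterior contraction for finite mixtures.

Our contribution is to combine these ideas. We apply the localized change of measure to a distance between distribution functions, whose exponential moment is bounded under every fitted model. This lets one calculation treat both the ordinary, untempered posterior and the plug-in error.

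## 3 Two-Step Bayesian Inference Under Threshold Manipulation

### 3.1 Mixture Model

Spending takes values in an interval of the real line, and $N_K$ is a compact subinterval around the threshold $K$. Let $f(\cdot|\gamma)$ and $g(\cdot|\theta)$ be the bunching and non-bunching densities, and let $\pi$ be the mixing weight. Write $\eta=(\pi,\gamma)\in H$, $\theta\in\Theta$ and $\Psi=(\eta,\theta)$. Observations outside and inside $N_K$ have the respective densities

$$
L(y|\theta)=\frac{g(y|\theta)}{\int_{N_K^c}g(u|\theta)\,du},
\qquad
p(y|\Psi)=\frac{\pi f(y|\gamma)+(1-\pi)g(y|\theta)}{\int_{N_K}\{\pi f(u|\gamma)+(1-\pi)g(u|\theta)\}\,du}.
$$

KS do not display the second denominator, but their proof treats $p$ as the density of the observations in $N_K$, which requires a normalization. Our proof applies equally if $f$ and $g$ are normalized separately on $N_K$.

The causal effect is

$$
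\Delta(\Psi)=\frac{\int_{N_K}yf(y|\gamma)\,dy}{\int_{N_K}f(y|\gamma)\,dy}-\frac{\int_{N_K}yg(y|\theta)\,dy}{\int_{N_K}g(y|\theta)\,dy}.
$$

Let $\Psi_0=(\eta_0,\theta_0)$ be the true parameter and $\Delta_0=\Delta(\Psi_0)$. As in KS, the subsample sizes are fixed by some $\rho\in(0,1)$. The data $\mathcal D$ thus consist of two independent i.i.d. samples: $\mathcal D_K^c$, of size $(1-\rho)n$, from $L(\cdot|\theta_0)$, and $\mathcal D_K$, of size $\rho n$, from $p(\cdot|\Psi_0)$.

### 3.2 Two-Step Posterior

The first step computes

$$
p(\theta|\mathcal D_K^c)\propto p(\theta)\prod_{Y_i\in\mathcal D_K^c}L(Y_i|\theta)
$$

and summarizes it by a surrogate distribution $p^*(\cdot|\mathcal D_K^c)$. KS use the point mass at the posterior mean in their computations. The second step draws $\theta$ from $p^*$ and then draws $\eta$ from

$$
p(\eta|\mathcal D_K,\theta)\propto p(\eta)\prod_{Y_i\in\mathcal D_K}p(Y_i|\eta,\theta).
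$$

This is the first line of equation (6) of KS, and it is the definition used in their proof. We write $\mathrm P(\cdot\mid\mathcal D)$ for the resulting posterior of $\Psi$. Unconditional $\mathrm P$ and $\mathrm E$ average over both the data and the posterior draw.

### 3.3 Theoretical Analysis

**Theorem 1.** *Under conditions (A1)–(A5) of Appendix A.1, for every sequence $M_n\to\infty$,*

$$
\mathrm P\bigl(|\Delta(\Psi)-\Delta_0|>M_nn^{-1/2}\mid\mathcal D\bigr)\to0\quad\text{in probability.}\tag{1}
$$

*If $p^*$ is the first-step posterior or the point mass at its mean, there is moreover a constant $C$ such that, for all $n$ and all $M>0$,*

$$
\mathrm E|\Delta(\Psi)-\Delta_0|^2\le\frac Cn,
\qquad
\mathrm E\,\mathrm P\bigl(|\Delta(\Psi)-\Delta_0|>Mn^{-1/2}\mid\mathcal D\bigr)\le\frac C{M^2}.\tag{2}
$$

Appendix A.2 contains the complete proof. Statement (1) is the theorem of KS with the quantifier on $M$ corrected. Statement (2) shows what a large constant $M$ does achieve: it makes the expected posterior tail small, uniformly in $n$.

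## 4 Concluding Remarks

The contraction theorem follows from one inequality applied twice. That inequality bounds the posterior mean squared error by the sampling error $1/n$ plus the squared error of whatever was plugged in. Because it holds for every sample size and every plug-in value, the two steps combine by conditioning. The argument uses the mixture structure only through the regularity conditions, so it also applies to other two-step procedures based on independent samples of real observations.

## A Technical Details

### A.1 Regularity conditions

We write $|\cdot|$ for the Euclidean norm, KL for the Kullback–Leibler divergence and $\nabla$ for the gradient in the parameters.

- **(A1)** The sets $\Theta$ and $H$ are compact, $\theta_0$ and $\eta_0$ are interior points, and $\Delta$ is continuously differentiable.

- **(A2)** The densities $L$ and $p$ are continuously differentiable in the parameters. The functions $\sup_\theta|\nabla L(y|\theta)|$ and $\sup_\Psi|\nabla p(y|\Psi)|$ are integrable over compact intervals of their respective sample spaces. Near the truth,
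$$
\mathrm{KL}\bigl(L(\cdot|\theta_0)\,\|\,L(\cdot|\theta)\bigr)=O(|\theta-\theta_0|^2),
\qquad
\mathrm{KL}\bigl(p(\cdot|\Psi_0)\,\|\,p(\cdot|\Psi)\bigr)=O(|\Psi-\Psi_0|^2).
$$

- **(A3)** In each of the models $\theta\mapsto L(\cdot|\theta)$ and $\eta\mapsto p(\cdot|\eta,\theta_0)$, only the true parameter gives the true distribution, and the Fisher information at the truth is positive definite.

- **(A4)** Near the truth, both prior densities are bounded away from zero and infinity.

- **(A5)** The surrogate is a distribution on $\Theta$ that depends only on $\mathcal D_K^c$. It is the first-step posterior, the point mass at its mean, or any other choice that retains the rate, meaning that $p^*(|\theta-\theta_0|>M_nn^{-1/2}\mid\mathcal D_K^c)\to0$ in probability whenever $M_n\to\infty$.

These correspond to conditions (C1)–(C8) of KS as follows.

Condition (A1) is (C1) together with (C8). Condition (A2) is what we need from (C2), which asks for two continuous derivatives, under the usual convention that they may be taken under the integral sign. Each divergence is then twice continuously differentiable and has minimum zero at the truth, which gives the displayed bounds.

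Conditions (C3) and (C4) require identifiability and positive definite information for the untruncated $f$ and $g$ separately, and (C6) requires $f\ne g$. KS infer the same properties for the two models actually fitted. That inference fails in general, so (A3) states the properties directly.

Condition (A4) adds a local upper bound to the lower bound (C5). Both this bound and the divergence bounds are hypotheses of the finite-dimensional theorem in Ghosal, Ghosh, and van der Vaart (2000, Section 5), the paper that the proof of KS invokes.

Finally, (C7) asks that $p^*$ be a weakly continuous function of the first-step posterior. KS use it only to assert that $p^*$ retains the rate, which continuity does not imply. For the first two choices in (A5) we assume no rate and prove it.

### A.2 Proof of Theorem 1

Let $\phi$ be the standard normal density and put $\|u\|^2=\int u(x)^2\phi(x)\,dx$. For a family of densities $q_t$, let $F_t$ denote the distribution functions. The constant $C$ may change from line to line.

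**Lemma 1.** *Let $\{q_t:t\in T\}$ be either model in (A3), with true parameter $t_0$. Then $|t-t_0|\le C\|F_t-F_{t_0}\|$ for all $t\in T$.*

*Proof.* Otherwise there are $t_j\ne t_0$ such that $D_j=(F_{t_j}-F_{t_0})/|t_j-t_0|$ tends to zero in norm. Along a subsequence, $D_j\to0$ almost everywhere, $t_j\to t_*$, and $(t_j-t_0)/|t_j-t_0|$ tends to a unit vector $v$.

Since $T$ is bounded, $F_{t_j}\to F_{t_0}$ almost everywhere. Also $F_{t_j}\to F_{t_*}$ by Scheffé's lemma, so identifiability gives $t_*=t_0$. For almost all $a<b$ with $[a,b]$ in the sample space, dominated convergence now gives

$$
\int_a^b v^\top\nabla q_{t_0}(y)\,dy=\lim_j\{D_j(b)-D_j(a)\}=0.
$$

Hence $v^\top\nabla q_{t_0}=0$ almost everywhere, contradicting the positive definiteness of the information. ∎

The next lemma does not require the true density to belong to the fitted model.

**Lemma 2.** *Let $X_1,\dots,X_m$ be i.i.d. with density $q$ and distribution function $F$. Draw $t$ from the posterior for a model $\{q_t:t\in T\}$ with prior $\Pi$, where $T\subset\mathbb R^d$ is bounded and contains the ball $B=\{t:|t-t_0|\le r\}$, $r>0$. Suppose that, for some $A\ge1$ and $\varepsilon\ge0$:*

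1. *$|t-t_0|\le A(\|F_t-F\|+\varepsilon)$ on $T$;*
2. *$\mathrm{KL}(q\|q_t)\le A(|t-t_0|^2+\varepsilon^2)$ on $B$;*
3. *$\Pi$ has a density between $1/A$ and $A$ on $B$.*

*Then $\mathrm E|t-t_0|^2\le C(m^{-1}+\varepsilon^2)$, where $C$ depends only on $A$, $r$ and $d$.*

*Proof.* Write $Q=\prod_iq(X_i)$, $Q_t=\prod_iq_t(X_i)$ and $\bar Q=\int Q_t\,\Pi(dt)$. Let $U$ be the ball of radius $r/\sqrt m$ about $t_0$. Restricting the integral $\bar Q$ to $U$ and using Jensen's inequality, we get from assumptions 2 and 3

$$
\mathrm E\log\frac Q{\bar Q}
\le-\log\Pi(U)+m\sup_{t\in U}\mathrm{KL}(q\|q_t)
\le\frac d2\log m+C+Am\varepsilon^2.\tag{3}
$$

In particular, $\bar Q>0$ almost surely.

Let $\hat F$ be the empirical distribution function, and let $\mathrm E_t$ and $\mathrm P_t$ refer to a sample from $q_t$. Hoeffding's (1963) inequality for the binomial proportion $\hat F(x)$ reads $\mathrm P_t\bigl(m\{\hat F(x)-F_t(x)\}^2>s\bigr)\le2e^{-2s}$. By Jensen's inequality,

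$$
\mathrm E_t\,e^{m\|\hat F-F_t\|^2}
\le\int\mathrm E_t\,e^{m\{\hat F(x)-F_t(x)\}^2}\phi(x)\,dx
\le1+\int_0^\infty e^s\,2e^{-2s}\,ds=3.
$$

Put $a=1/(6A^2)$ and define the bounded variable

$$
Z=m\|\hat F-F_t\|^2-am|t-t_0|^2.
$$

The sample and the posterior draw have joint density $QQ_t/\bar Q$ with respect to $dx\,\Pi(dt)$. Therefore

$$
\mathrm E\Bigl[e^Z\frac{\bar Q}Q\Bigr]
\le\int\mathrm E_t\,e^Z\,\Pi(dt)
\le3\int e^{-am|t-t_0|^2}\,\Pi(dt)
\le Cm^{-d/2}.\tag{4}
$$

The last step uses assumption 3 and a Gaussian integral on $B$, and the bound $e^{-amr^2}$ outside $B$.

Take logarithms in (4), apply Jensen's inequality, and add (3). The terms $\frac d2\log m$ cancel, leaving

$$
\mathrm EZ\le C+Am\varepsilon^2.
$$

Finally, assumption 1 and the triangle inequality give $2a|t-t_0|^2\le\|\hat F-F_t\|^2+\|\hat F-F\|^2+\varepsilon^2$, that is,

$$
am|t-t_0|^2\le Z+m\|\hat F-F\|^2+m\varepsilon^2.
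$$

Take expectations and use $\mathrm E\,m\|\hat F-F\|^2=\int F(1-F)\phi\le1/4$. ∎

*Proof of Theorem 1.* Choose $r>0$ so that the closed balls of radius $r$ about $\theta_0$ and $\eta_0$ lie in $\Theta$ and $H$, and the local bounds in (A2) and (A4) hold on them.

**First step.** Apply Lemma 2 to $q_t=L(\cdot|t)$ with $\varepsilon=0$. Its three assumptions follow from Lemma 1, (A2) and (A4). Thus

$$
\mathrm E|\theta-\theta_0|^2\le C/n\tag{5}
$$

when $\theta$ is drawn from the first-step posterior. By Jensen's inequality, (5) also holds when $\theta$ is the posterior mean.

**Second step.** A draw $\theta$ from $p^*$ is independent of $\mathcal D_K$, so we may condition on it. Put $\varepsilon=|\theta-\theta_0|$, and suppose first that $\varepsilon\le r$. Let $F_{\eta,\theta}$ be the distribution function of $p(\cdot|\eta,\theta)$. By (A2) and the mean value theorem, uniformly in $\eta$,

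$$
\|F_{\eta,\theta}-F_{\eta,\theta_0}\|\le\int_{N_K}|p(y|\eta,\theta)-p(y|\eta,\theta_0)|\,dy\le C\varepsilon.
$$

Together with Lemma 1, this gives assumption 1 of Lemma 2 for $q_t=p(\cdot|t,\theta)$ and $q=p(\cdot|\Psi_0)$. Assumptions 2 and 3 again follow from (A2) and (A4), with constants free of $\theta$. Hence

$$
\mathrm E\bigl[|\eta-\eta_0|^2\mid\theta\bigr]\le C(n^{-1}+\varepsilon^2).
$$

If $\varepsilon>r$, the same bound holds for any distribution of $\eta$, because $H$ is bounded. Since (A1) implies $|\Delta(\Psi)-\Delta_0|\le C|\Psi-\Psi_0|$, we obtain

$$
\mathrm E\bigl[|\Delta(\Psi)-\Delta_0|^2\mid\theta\bigr]\le C\bigl(n^{-1}+|\theta-\theta_0|^2\bigr).\tag{6}
$$

**Conclusion.** For the first two surrogates in (A5), combining (5), (6) and Markov's inequality gives (2), and hence (1). For any other surrogate, (6) gives

$$
\mathrm P\bigl(|\Delta(\Psi)-\Delta_0|>M_nn^{-1/2}\bigr)
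\le\mathrm P\bigl(|\theta-\theta_0|^2>M_n/n\bigr)+\frac{C(1+M_n)}{M_n^2},
$$

which tends to zero by (A5). The left side is the expectation of the posterior probability in (1), so (1) follows. ∎

### A.3 Singh–Maddala and skew-normal distributions

KS take $g$ to be Singh–Maddala and $f$ to be skew-normal, with $N_K\subset(0,\infty)$. For this model, their conditions (C1), (C3) and (C4) already imply (A1)–(A3). Condition (A4) holds for any continuous positive prior densities.

All the densities are positive and smooth. On a compact parameter set, the second parameter derivatives of $\log p$ are bounded on $N_K$. Those of $\log L$ are bounded by $C(1+\log^2y)$, which is integrable under $g(\cdot|\theta_0)$. This gives (A1) and (A2).

For (A3), note that $f$, $g$ and their gradients are analytic in $y$, so a linear identity on an interval extends to the whole support. If $L(\cdot|\theta)=L(\cdot|\theta_0)$, then $g(\cdot|\theta)$ and $g(\cdot|\theta_0)$ are proportional, hence equal, and $\theta=\theta_0$ by (C3). If $v^\top\nabla L=0$ at $\theta_0$, then $v^\top\nabla g=\kappa g$ for a constant $\kappa$. Integration gives $\kappa=0$, so $v=0$ by (C4).

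Next write $p(\cdot|\eta,\theta_0)=\alpha f(\cdot|\gamma)+\beta g(\cdot|\theta_0)$, so that $\pi=\alpha/(\alpha+\beta)$. As $y\to\infty$, $g$ decays polynomially, whereas $f$ and $\nabla f$ decay faster than any power. Equality with the true density therefore forces $\beta=\beta_0$. Integration over $\mathbb R$ then gives $\alpha=\alpha_0>0$, so $\pi=\pi_0$, and $\gamma=\gamma_0$ by (C3).

Similarly, a null direction $(v_\pi,v_\gamma)$ of the information satisfies

$$
\dot\alpha f+\alpha_0v_\gamma^\top\nabla f+\dot\beta g=0,
$$

where dots denote directional derivatives. The tails give $\dot\beta=0$ and integration gives $\dot\alpha=0$. Thus $v_\pi=0$, and $v_\gamma=0$ by (C4).

## B Counterexamples to the Original Formulation

This appendix is not used in the proof. Every example satisfies (C1)–(C8), with (C2) read pointwise. The first also satisfies (A1)–(A5), and each of the others violates exactly one of them.

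Unless stated otherwise, the sample space is $(-2,2)$, $N_K=[-1,1]$ and $\rho=1/2$. The priors are uniform, $p^*$ is the first-step posterior, and

$$
g(y|\theta)=\frac{1+\theta y}4,\quad|\theta|\le\frac14,
\qquad
f(y|\gamma)\propto e^{-\gamma y^2},\quad1\le\gamma\le2,
\qquad
\frac14\le\pi\le\frac34.
$$

The truth is an interior point with $\theta_0=0$. Then $\Delta(\Psi)=-\theta/3$ and $\Delta_0=0$.

### B.1 A fixed constant $M$

The first-step posterior density $w(\theta)\propto\prod_i(1+\theta Y_i)$ satisfies $(\log w)''\ge-16n$. By the arithmetic–geometric mean inequality,

$$
w(\theta+h)+w(\theta-h)\ge2e^{-8nh^2}w(\theta).
$$

For large $n$, take $h=6M/\sqrt n$ and integrate over $|\theta|\le h/2$. The posterior probability $P_n$ of $|\Delta|>M/\sqrt n$ then satisfies $P_n\ge2e^{-288M^2}(1-P_n)$ for every sample. It does not tend to zero for any fixed $M$.

### B.2 The surrogate

The map sending every posterior to the point mass at $1/8$ is continuous. With this surrogate, $\Delta(\Psi)=-1/24$ for all data.

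### B.3 Identifiability of the mixture

Replace $f$ by $(1+\gamma y)/4$ with $0.3\le\gamma\le0.4$. Then $p(y|\Psi_0)=(1+\pi_0\gamma_0y)/2$, while $\Delta_0=\gamma_0/3$. Two truths with the same product $\pi_0\gamma_0$ and different $\gamma_0$ generate the same data and have different effects. No procedure is consistent at both.

### B.4 An unbounded prior density

Let $t_j=2^{-4^j}$ and $I_j=[t_j,2t_j]$, and consider sample sizes $n_j\sim(j/t_j)^2$. Take the prior $\Pi$ for $\theta$ proportional to Lebesgue measure plus $\sum_j\sqrt{t_j}\,\mathrm{Unif}(I_j)$. Let $R(\theta)$ be the first-step likelihood ratio against $\theta=0$.

Since $\mathrm ER(\theta)\le1$ and $\Pi(|\theta|<t_j)=O(t_j)$, we have $\int_{|\theta|<t_j}R\,d\Pi=O_P(t_j)$. Uniformly for $\theta\in I_j$,

$$
\mathrm E|\log R(\theta)|\le n_j\,\mathrm{KL}\bigl(L(\cdot|0)\,\|\,L(\cdot|\theta)\bigr)+2=O(j^2).
$$

Jensen's inequality therefore gives

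$$
\int R\,d\Pi\ge\Pi(I_j)\,e^{-O_P(j^2)}.\tag{7}
$$

The posterior mass of $|\theta|<t_j$ is thus at most $\sqrt{t_j}\,e^{O_P(j^2)}$, which tends to zero in probability. Hence (1) fails with $M_{n_j}=j/4$.

### B.5 Pointwise smoothness without the divergence bound

Keep $t_j$ and $n_j$, and return to the uniform prior. Choose a smooth $v\not\equiv0$ supported in $(1,2)$, with $|v|\le1/2$ and $\int v(y)\,dy=\int yv(y)\,dy=0$. Put $v_j(y)=v((2-y)/t_j)$. Choose smooth functions $u_j$ with values in $[0,1]$, equal to one for $3t_{j+1}\le|\theta|\le t_j/2$ and to zero outside $2t_{j+1}<|\theta|<t_j$.

Multiply $g(y|\theta)$ by $1+\sum_ju_j(\theta)v_j(y)$. The sum is locally finite in $y$, so the result is a smooth positive density. It is unchanged for $y\le1$, for $\theta=0$ and for $\theta\in I_j$. Consequently the model remains identifiable with finite positive information, $\Delta$ is unchanged, and (7) still holds.

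Where $u_j=1$, the likelihood ratio acquires the factor $W_j=\prod_i(1+v_j(Y_i))$. Strict concavity of the square root gives $\mathrm E\sqrt{W_j}\le e^{-cn_jt_j}$ for some $c>0$, so $W_j=O_P(t_{j+1})$. The region $|\theta|<3t_{j+1}$ has prior mass $O(t_{j+1})$. It follows that

$$
\int_{|\theta|\le t_j/2}R\,d\Pi=O_P(t_{j+1})=O_P(t_j^4).
$$

By (7), the posterior mass of $|\theta|\le t_j/2$ tends to zero in probability. Hence (1) fails with $M_{n_j}=j/7$.
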